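# Multiterminal cuts with few junctions in planar graphs and on fixed surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a connected graph of size $n$ with positive edge weights, embedded in the plane or in a fixed surface, and let $V'$ be a set of terminals. We seek a minimum weight edge set whose removal leaves at least $k$ components containing terminals. The case $k=|V'|$ is the multiterminal cut problem. Our main result is a structural theorem. An optimal solution splits along Gomory–Hu cuts into clusters. A cluster with $b$ junctions (branch nodes in the dual graph) can be assembled, in a pattern of treewidth $O(\sqrt{b+1})$, from a polynomial-size family of tiles that does not depend on the terminals. The resulting algorithm takes $b$ as input and runs in time $n^{O(\sqrt{b+1})}$. It is exact whenever each cluster of the lexicographically first optimal solution has at most $b$ junctions, however many terminals and clusters there are. With no assumption on the solution, it solves the problem in time $n^{O(\sqrt k)}$ for arbitrary $V'$. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant factor.

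## 1

Let $G=(V,E)$ be a graph with positive edge weights. For $U\subseteq V$, a set $F\subseteq E$ is a *$U$-cut* if the nodes of $U$ lie in different components of $G\backslash F$. Given a set $V'\subseteq V$ of *terminals* and an integer $2\le k\le |V'|$, a *$(V',k)$-cut* is a $U$-cut for some $U\subseteq V'$ with $|U|=k$. The *min $(V',k)$-cut problem*, also called the Steiner $k$-cut problem [5], asks for such a set of minimum weight. It is the multiterminal cut problem when $k=|V'|$, and the $k$-split (minimum $k$-cut) problem when $V'=V$.

Dahlhaus et al. [7] showed that the planar multiterminal cut problem is NP-hard, but polynomial for fixed $k$. Klein and Marx [13] solved it in time $2^{O(k)}n^{O(\sqrt k)}$. Marx [14] showed that the Exponential Time Hypothesis (ETH) excludes time $f(k)n^{o(\sqrt k)}$ for every function $f$. On a fixed surface, the algorithm of Colin de Verdière [6] takes time $k^{O(k)}n^{O(\sqrt k)}$.

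Hartvigsen [11] located the difficulty of the planar problem more precisely. View an optimal solution as a subgraph of the dual graph, and let $N$ be the set of nodes at which its blocks branch. Once $N$ and its distribution among the blocks are known, a spanning tree computation and a Gomory–Hu computation [8] recover an optimal solution. Enumeration therefore takes time $n^{O(|N|+1)}$, whatever the number of terminals. The later algorithms have a square root in the exponent, but their running times are governed by $k$ even when $N$ is small. We show that the square root can be taken of the number of branch nodes, and that these need only be counted in one piece of the solution at a time.

To state this, contract each component left by an optimal solution to a single node, and merge parallel edges. We call the 2-edge-connected components of the resulting graph *clusters*. A face of $G$ is a *junction* of a cluster if at least three edges on its boundary join different members of that cluster. The *junction number* of the solution is the largest number of junctions of any one cluster. In the plane it is at most $2|N|$ and at most $2k-4$.

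We present two main results, both for connected graphs embedded in the plane or in a fixed surface. The first (Theorem 2.4) is structural. There is a polynomial-size family of node sets, called *tiles*, that depends only on the weighted embedded graph. For every choice of terminals, a cluster with $b$ junctions can be assembled from tiles whose adjacency graph has treewidth $O(\sqrt{b+1})$.

The second result (Theorem 3.3) is an algorithm that, given $b$, runs in time $n^{O(\sqrt{b+1})}$. It finds a min $(V',k)$-cut provided that the optimal solution selected by lexicographic tie-breaking has junction number at most $b$. This holds, in particular, if all optimal solutions do. Neither $k$ nor the total number of junctions enters the exponent.

It follows, with no proviso, that the Steiner $k$-cut problem on these graphs can be solved in time $n^{O(\sqrt k)}$ for any number of terminals. The best previous bound we know of comes from trying every $U$, and has an exponent linear in $k$. For $k=|V'|$, we also remove the factors $2^{O(k)}$ and $k^{O(k)}$ from the bounds of [13] and [6]. The constant in our exponent is large, and it grows faster with the genus than the one in [6]. The algorithm does not test whether the given $b$ is large enough.

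Several ingredients are borrowed. That the dual of a planar solution consists of pairs of shortest paths joined by an edge is due to Hartvigsen [10, 11]. Our version for surfaces uses homology over GF(2), as is usual for cuts on surfaces [4]. The use of shortest path forests to obtain separators that can be guessed comes from the Voronoi method of Marx and Pilipczuk [15]. The recursion in Step 2b of our algorithm follows Arnborg et al. [2]. What is new is the terminal-independent tiling, and the fact that it can be made to respect an unbounded number of Gomory–Hu cuts while its width depends only on $b$.

We mention some related work. Pandey and van Leeuwen [17] solve the planar multiterminal cut problem in time $2^{O(f^2\log f)}n^{O(\sqrt f)}$ when $f$ faces cover the terminals. The parameters $f$ and $b$ are incomparable. Terminals hung from a large grid by light edges give $b=0$ with $f$ large, while a triangulated polygon whose nodes are all terminals gives $f=1$ with $b$ large. For the weighted planar $k$-split problem, the published exact algorithms that we know of have exponents linear in $k$ [9, 10]. With unit weights that problem is fixed-parameter tractable [12]. Our upper bound applies to the $k$-split problem, but the lower bound of [14] does not.

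Section 2 fixes terminology and states the structural theorem. Section 3 derives the algorithm from it. Sections 4 and 5 contain the propositions needed for the structural theorem, which is proved in Section 6.

## 2

Throughout, $G=(V,E)$ is a connected graph with positive integer edge weights $w$, given with a cellular embedding in a surface of Euler genus $g$. The plane is the case $g=0$. Loops and parallel edges are allowed, and $n=|V|+|E|$. We regard $g$ as fixed, so constants in $O$-notation may depend on it. Running times omit a factor polynomial in the length of the weights.

Let $G^d$ be the dual graph. Its nodes are the faces of $G$, and we identify its edges with $E$. Unless we say otherwise, paths, trails, cycles and degrees in an edge set refer to $G^d$, while connectivity of a subset of $V$ refers to $G$. We write $A+B$ for the symmetric difference of edge sets.

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Such sets, including the empty set, are *cuts*. An edge set is *even* if every node of $G^d$ has even degree in it. Let $\nu(A)$ be the dimension over GF(2) of the space of even subsets of $A$. The following is a standard consequence of Euler's formula (see [16] for background).

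**Proposition 2.1.** *The cuts of $G$ form a subspace of codimension $g$ in the space of even sets. The same holds with $G$ and $G^d$ exchanged. In particular, for $A\subseteq E$, the number of components of $G\backslash A$ lies between $1+\nu(A)-g$ and $1+\nu(A)$.*

Number the edges $e_1,e_2,\dots$ in any way. The *first* optimal solution is the min $(V',k)$-cut $F$ that minimizes $\sum_{e_i\in F}2^i$. We may assume the following.

(2.1) Every node of $G$ has degree at most 3.

(2.2) Distinct edge sets have distinct weights.

To obtain (2.1), replace each node of higher degree by a tree of maximum degree 3, drawn in a small disc. Make each new edge heavier than all old edges together. If the node was a terminal, one node of the tree takes its place. No optimal solution uses a new edge, and each face keeps its old edges. To obtain (2.2), then replace $w(e_i)$ by $2^{|E|+1}w(e_i)+2^i$. The first optimal solution becomes the unique one, and its junction number is unchanged. By (2.2), shortest paths and minimum cuts are also unique.

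Let $U\subseteq V$ with $|U|\ge2$, and let $F$ be the minimum weight $U$-cut. The node sets of the components of $G\backslash F$ are its *parts*. By minimality, each part contains exactly one node of $U$, and each edge of $F$ joins two parts. The set of all edges between two parts is their *interface*. Let $Q$ be the simple graph on the parts in which two parts are adjacent if their interface is non-empty. The components that remain when all bridges of $Q$ are deleted are the *clusters*.

For a cluster $C$, let $K(C)$ be the set of edges joining two parts of $C$. A *junction* of $C$ is a node of $G^d$ with degree at least 3 in $K(C)$. Each bridge of $Q$ incident with $C$ determines a *pocket* of $C$, namely the union of the parts on its far side. A pocket $Y$ and its complement are both connected, and $\delta(Y)$ is the interface belonging to the bridge. Distinct pockets of $C$ are disjoint, and no edge joins them. The components of $G\backslash K(C)$ are the *territories* of $C$. Each consists of one part of $C$ and the pockets attached to that part.

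**Observation 2.2.** Let $g=0$, and let $N$ be the set of nodes of degree at least 3 within some block of $F$, as in [11]. By planar duality, the blocks that are cycles are exactly the interfaces of the bridges of $Q$. Every other block contains at least two nodes of $N$. Since blocks are arranged in a forest, there are at most $|N|$ such blocks, and at most $|N|$ nodes lie in two or more of them. Hence all clusters together have at most $2|N|$ distinct junctions.

An *elementary path* is a shortest path in $G^d$, or a single edge (possibly a loop). A family of paths *covers* an edge set if their union contains it. Put
$$c=8+(8g+17)(g+1)(4g+3).$$
A *tile* is a non-empty connected set $Z\subseteq V$ such that $\delta(Z)$ is covered by at most $c$ elementary paths. This definition makes no reference to terminals.

**Proposition 2.3.** *Deleting the edges of at most $c$ elementary paths leaves at most $c^2+1$ components of $G$. Hence there are polynomially many tiles, and they can be listed in polynomial time.*

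**Proof.** Add the paths one at a time. By uniqueness, two shortest paths that meet do so in a common subpath. So a shortest path meets the union of $i$ earlier elementary paths in at most $2i$ pieces, and adding it raises $\nu$ by at most $2i$. Adding a single edge raises $\nu$ by at most 1. The union therefore has $\nu\le\sum_{i<c}(2i+1)=c^2$, and Proposition 2.1 gives the first statement.

There are $O(n^2)$ elementary paths. A tile is a union of components left by some $c$ of them, and for each choice there are at most $2^{c^2+1}$ such unions. □

The *tile graph* of a family of disjoint tiles has the tiles as nodes, two being adjacent if an edge of $G$ joins them. We can now state the structural theorem. Its proof is in Section 6.

**Theorem 2.4.** *There is a constant $\gamma$, depending only on $g$, with the following property. Let $G$ satisfy (2.1) and (2.2), let $F$ be the minimum weight $U$-cut, and let $C$ be a cluster of $F$ with $b$ junctions. Then*

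(2.3) *for each pocket $Y$ of $C$, $\delta(Y)$ is the minimum $\{s,t\}$-cut for some $s,t\in U$.*

*Moreover, if $Y_0$ is a pocket of $C$ or is empty, then $V\backslash Y_0$ can be partitioned into tiles so that*

(2.4) *each tile lies in one territory of $C$;*

(2.5) *each pocket of $C$ other than $Y_0$ lies in one tile;*

(2.6) *the tile graph has treewidth at most $\gamma\sqrt{b+1}$.*

## 3

In this section we turn Theorem 2.4 into an algorithm. The algorithm knows neither $U$ nor the clusters. It works upwards through the Gomory–Hu cuts, and inside each of them it searches over tilings of small treewidth.

A *labelling* of $X\subseteq V$ is a map $\varphi\colon X\to V'$. Its *weight* is the total weight of the edges within $X$ whose ends have different labels. Its *score* is the number of terminals $t\in X$ with $\varphi(t)=t$. If a labelling of $V$ has score $k$, then the edges whose ends have different labels form a $(V',k)$-cut.

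Gomory and Hu [9, 8] is not needed in full; we use only the following statement from [8]. In polynomial time one can find at most $|V'|-1$ pairwise non-crossing cuts that include a minimum $\{s,t\}$-cut for every pair $s,t\in V'$, each being a minimum cut for some such pair. Fix a node $r$, and let $\mathbf L$ consist of the shores of these cuts that do not contain $r$. Any two members of $\mathbf L$ are disjoint or nested, and each member is connected.

Fix $Y\in\mathbf L\cup\{V\}$ and an integer $m$. A *labelled tile* is a pair $(Z,t)$, where $Z$ is a tile and $t\in V'$. A *state* is a pair $(X,\mathbf S)$ such that

- $X$ is a non-empty connected subset of $Y$;
- $\mathbf S$ is a set of at most $m$ pairwise disjoint labelled tiles contained in $Y\backslash X$;
- every node of $Y\backslash X$ adjacent to $X$ lies in a tile of $\mathbf S$.

Below, scores range over $0,\dots,k$, and a minimum over the empty set is $\infty$.

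**Algorithm.** Min $(V',k)$-cut

*Input:* An embedded graph $G$ as in Section 2; $V'\subseteq V$; integers $k$ and $b\ge0$.

*Output:* A $(V',k)$-cut, or a report of failure.

*Step 0:* Arrange that (2.1) and (2.2) hold. Set $m:=\lceil\gamma\sqrt{b+1}\rceil$.

*Step 1:* List all tiles and find $\mathbf L$.

*Step 2:* For each $Y\in\mathbf L\cup\{V\}$, in order of non-decreasing size, do the following.

*Step 2a:* For each tile $Z\subseteq Y$, terminal $t$ and score $j$, compute
$$q(Z,t,j):=\min\sum_i\big(w(\delta(Y_i))+a(Y_i,j_i)\big).$$
The minimum is over all families, possibly empty, of disjoint sets $Y_i\in\mathbf L\backslash\{Y\}$ contained in $Z\backslash\{t\}$, and all scores $j_i$ with $|Z\cap\{t\}|+\sum_i j_i=j$.

*Step 2b:* For each state $(X,\mathbf S)$, in order of non-decreasing $|X|$, and each score $j$, compute
$$h(X,\mathbf S,j):=\min\Big(q(Z,t,j_0)+w(Z,t;\mathbf S)+\sum_{i=1}^p h(X_i,\mathbf S_i,j_i)\Big).$$
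The minimum is over all labelled tiles $(Z,t)$ with $Z\subseteq X$ and all scores with $j_0+\dots+j_p=j$. Here:

- $w(Z,t;\mathbf S)$ is the weight of the edges from $Z$ to tiles of $\mathbf S$ whose label is not $t$;
- $X_1,\dots,X_p$ are the components of $G[X\backslash Z]$;
- $\mathbf S_i$ consists of the members of $\mathbf S\cup\{(Z,t)\}$ adjacent to $X_i$.

Choices for which some $|\mathbf S_i|>m$ are discarded.

*Step 2c:* Set $a(Y,j):=h(Y,\emptyset,j)$ for each $j$.

*Step 3:* If $a(V,k)=\infty$, report failure. Otherwise construct the labelling given by Proposition 3.1, and output the edges whose ends have different labels.

*End.*

**Proposition 3.1.** *If $a(Y,j)$ is finite, then tracing back the minima yields a labelling of $Y$ with score $j$ and weight at most $a(Y,j)$.*

**Proof.** We use induction on $|Y|$. Tracing back Step 2b gives a partition of $Y$ into labelled tiles. An edge between two tiles with different labels is charged exactly once, when the later of the two is chosen.

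Tracing back Step 2a gives sets $Y_i$ inside each labelled tile $(Z,t)$. Label each $Y_i$ by the inductive hypothesis, and give the rest of $Z$ the label $t$. The resulting score is $j$. An edge whose ends have different labels lies inside some $Y_i$, or belongs to some $\delta(Y_i)$, or joins two tiles with different labels. In each case it has been charged. □

**Proposition 3.2.** *The algorithm can be implemented in time $n^{O(\sqrt{b+1})}$.*

**Proof.** Steps 0 and 1 are polynomial. In Step 2a, the admissible sets $Y_i$ form a forest under inclusion. For each of them we either select it or combine the tables of its children. Two tables are combined by trying all ways of splitting the score, so this step is polynomial.

Let $\tau$ be the number of tiles. In a state $(X,\mathbf S)$, the set $X$ is a component of what remains of $G[Y]$ after the tiles of $\mathbf S$ are removed. So there are at most $n(\tau n+1)^m=n^{O(m)}$ states for each $Y$. Each state takes polynomial time, again by combining tables one at a time. □

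**Theorem 3.3.** *Let $G$ be a connected graph with positive integer edge weights, cellularly embedded in a fixed surface. If the first optimal solution has junction number at most $b$, then the algorithm outputs a min $(V',k)$-cut in time $n^{O(\sqrt{b+1})}$.*

**Proof.** Let $F$ be the first optimal solution. After Step 0, it is the minimum weight $U$-cut for some $U\subseteq V'$ with $|U|=k$. The bridges of $Q$ join the clusters into a tree. Root this tree at the cluster whose parts contain $r$.

For a cluster $C$, let $Y(C)$ be the union of the parts in $C$ and its descendants, and let $k(C)$ be the number of these parts. If $C$ is the root, then $Y(C)=V$. Otherwise $Y(C)$ is a pocket of the parent of $C$ and does not contain $r$. In that case $Y(C)\in\mathbf L$, by (2.3) and the uniqueness of minimum cuts. We prove, from the leaves upwards, that

(3.1) $a(Y(C),k(C))$ is at most the weight of the edges of $F$ within $Y(C)$.

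Apply Theorem 2.4 to $C$ with $Y_0=V\backslash Y(C)$. The other pockets of $C$ are the sets $Y(C')$ for the children $C'$ of $C$. Label each tile $Z$ with the terminal $t_Z\in U$ of the part of $C$ in its territory. The edges between tiles with different labels are then exactly those of $K(C)$. Put
$$j_Z=|Z\cap\{t_Z\}|+\sum_{Y(C')\subseteq Z}k(C').$$
By (2.5), $\sum_Z j_Z=k(C)$. The pockets inside $Z$ are an admissible choice in Step 2a, so
$$\sum_Z q(Z,t_Z,j_Z)\le\sum_{C'}\big(w(\delta(Y(C')))+a(Y(C'),k(C'))\big).$$

It remains to see that Step 2b considers this tiling. We use the following characterization of treewidth (see [3]). The nodes of a graph of treewidth at most $m$ can be ordered so that, for each node $z$, the component $X_z$ containing $z$ in the subgraph induced by $z$ and all earlier nodes has at most $m$ neighbours.

Apply this to the tile graph, which is connected. For the last node $z$, $X_z$ is the whole tile graph. For any $z$, each component of $X_z-z$ is $X_{z'}$, where $z'$ is its last node. Since tiles are connected, each $X_z$ together with its neighbouring tiles is a state. Choosing the tile $z$ in each such state shows that
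$$a(Y(C),k(C))\le w(K(C))+\sum_Z q(Z,t_Z,j_Z).$$
The two displayed inequalities and the inductive hypothesis give (3.1).

At the root, (3.1) says that $a(V,k)\le w(F)$. The theorem now follows from Propositions 3.1 and 3.2. □

**Corollary 3.4.** *On connected graphs cellularly embedded in a fixed surface, the min $(V',k)$-cut problem can be solved in time $n^{O(\sqrt k)}$, for arbitrary $V'$.*

**Proof.** By Proposition 5.1 below, we may take $b=2k+2g-4$. □

**Observation 3.5.** Under ETH, the bounds in Theorem 3.3 and Corollary 3.4 cannot be replaced by $f(b)n^{o(\sqrt b)}$ or $f(k)n^{o(\sqrt k)}$, even in the plane. With $k=|V'|$ and $b=2k-4$, either would contradict the lower bound of Marx [14].

## 4

This section relates the interfaces of an optimal solution to shortest paths. From now on, $G$ satisfies (2.1) and (2.2), and $F$ is the minimum weight $U$-cut. Everything here rests on one exchange argument.

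**Proposition 4.1.** *Let $I$ be the interface of two adjacent parts, which contain $s,t\in U$.*

(4.1) *If the two parts are joined by a bridge of $Q$, then $I$ is the minimum $\{s,t\}$-cut.*

(4.2) *If $A\subseteq I$, $A'\subseteq E$ and $w(A')<w(A)\le w(I)/2$, then $A+A'$ is not a cut.*

**Proof.** For $B\subseteq I$, the set $F\backslash B$ separates every pair of nodes of $U$ except possibly $s,t$. By the optimality of $F$, we therefore have

(4.3) if $(F\backslash B)\cup B'$ separates $s$ from $t$, then $w(B')\ge w(B)$.

If the parts are joined by a bridge, then $I$ separates $s$ from $t$, and (4.3) with $B=I$ gives (4.1).

For (4.2), suppose that $A+A'=\delta(X)$. If $X$ contains exactly one of $s,t$, then $B=I$ and $B'=A\cup A'$ contradict (4.3), because $w(A)+w(A')<w(I)$.

Otherwise, let $P$ be the part containing $s$. The set $\delta(P)+A+A'=\delta(P\triangle X)$ separates $s$ from $t$. Since $A\subseteq\delta(P)\subseteq F$, it is contained in $(F\backslash A)\cup A'$. Now $B=A$ and $B'=A'$ contradict (4.3). □

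For $g=0$, the next statement is the edge-short property of [11, Proposition 5.1].

**Proposition 4.2.** *Every trail, open or closed, contained in an interface is a concatenation of at most $4g+3$ elementary paths.*

**Proof.** Let the interface be $I$. Write the trail as $L_1,e,L_2$, where $e$ is an edge and each $L_i$ has at most half the weight of the trail. It suffices to split each $L_i$ into at most $2g+1$ elementary paths.

If $L_i$ is not a shortest path, remove its longest initial segment that is a shortest path, together with the next edge. The removed trail $A_1$ is not a shortest path. By (2.2), the shortest path $R_1$ between its ends is strictly lighter. (If the ends coincide, $R_1$ is empty.) Repeat this on what remains of $L_i$.

Suppose that we obtain $g+1$ trails $A_1,\dots,A_{g+1}$. Each set $A_j+R_j$ is even. By Proposition 2.1, some non-empty subfamily of these sets sums to a cut. Let $A$ be the union of the corresponding $A_j$, and let $A'$ be the sum of the corresponding $R_j$. Then $w(A')<w(A)\le w(I)/2$, which contradicts (4.2). So after at most $g$ removals the remainder is a shortest path. □

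Fix a cluster $C$. We say that a path *enters* a pocket $Y$ if it uses an edge of $G[Y]$. The next proposition is the reason that the number of pockets does not affect the width in Theorem 2.4.

**Proposition 4.3.**

(4.4) *For each pocket $Y$, the set $\delta(Y)$ is covered by at most $(g+1)(4g+3)$ elementary paths.*

(4.5) *An elementary path enters at most $g+2$ pockets of $C$.*

**Proof of (4.4).** The graph $G\backslash\delta(Y)$ has two components, so $\nu(\delta(Y))\le g+1$ by Proposition 2.1. The even set $\delta(Y)$ therefore has at most $g+1$ components in $G^d$. Each of them is traversed by a closed trail. Since $\delta(Y)$ is an interface, Proposition 4.2 applies. □

**Proof of (4.5).** Let $E_Y$ be the set of edges with at least one end in $Y$. For distinct pockets these sets are disjoint. Call $Y$ *plain* if every even subset of $E_Y$ is a cut. If $Y$ is plain, then $\delta(Y)$ is a single cycle: any cycle inside it is a non-empty cut, and $\delta(Y)$ is a minimal non-empty cut.

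We first show that at most $g$ pockets are not plain. Otherwise, choose $g+1$ pockets $Y_i$ and even sets $B_i\subseteq E_{Y_i}$ that are not cuts. Some non-empty subfamily of the $B_i$ sums to a cut $\delta(X)$. The nodes outside the corresponding pockets induce a connected subgraph that contains no edge of $\delta(X)$. After complementing $X$ if necessary, $X$ lies in the union of those pockets. But then $B_i=\delta(X\cap Y_i)$ for each member of the subfamily, a contradiction.

A single edge enters at most one pocket, so consider a shortest path $P$. Say that a node of $G^d$ is *inside* $Y$ if all of its edges belong to $G[Y]$. Each end of $P$ is inside at most one pocket. It therefore suffices to show that $P$ does not enter a plain pocket $Y$ when neither end of $P$ is inside $Y$.

Suppose that it does, and let $R$ be a maximal subpath of $P$ consisting of edges of $G[Y]$. Each end of $R$ is a face of $G$ whose boundary has an edge in $G[Y]$ and an edge not in $G[Y]$. That boundary must then contain an edge of $\delta(Y)$. So the two ends of $R$ lie on the cycle $\delta(Y)$.

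Let $A$ be the lighter arc of this cycle between them. Since $R$ is a shortest path and $R\ne A$, we have $w(R)<w(A)\le w(\delta(Y))/2$. The set $A+R$ is an even subset of $E_Y$, and hence a cut. This contradicts (4.2). □

## 5

In this section we divide the territories of a cluster into pieces with simple boundaries, disregarding the pockets. Let $C$ be a cluster with $b$ junctions and more than one part, and put $K=K(C)$.

Every edge of $K$ lies in $\delta(R)$ for some territory $R$, and $\delta(R)$ is an even subset of $K$. So no node has degree 1 in $K$. It follows that $K$ splits into *links*. A link is either a trail between two junctions (possibly equal) whose inner nodes have degree 2 in $K$, or a component of $K$ that is a cycle.

Every even subset of $K$ is a union of links. In particular, $\delta(R)$ is a union of links, and we let $\ell(R)$ denote their number. All edges of a link join the same two territories, so each link lies in an interface. Since $C$ is 2-edge-connected, each of its parts has at least two neighbours in $C$. Hence $\ell(R)\ge2$.

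**Proposition 5.1.** *We have $b\le2|U|+2g-4$ and*
$$\sum_{R:\ \ell(R)\ge3}\ell(R)\le6(b+g).$$

**Proof.** Let there be $p$ territories and $\lambda$ links. Proposition 2.1 gives $\nu(K)\le p-1+g$.

If $b>0$, then counting degrees gives $\nu(K)\ge b/2+1$. The first inequality follows because $p\le|U|$. It is trivial if $b=0$.

Suppressing the nodes of degree 2 shows that $\nu(K)\ge\lambda-b$. Hence
$$\sum_R(\ell(R)-2)=2\lambda-2p\le2(b+g).$$
All terms on the left are non-negative, and $\ell\le3(\ell-2)$ when $\ell\ge3$. □

**Proposition 5.2.** *Each territory $R$ can be partitioned into $O(\ell(R))$ sets $Z$ such that each $\delta(Z)$ is covered by at most 8 elementary paths.*

**Proof.** Put $B=\delta(R)$ and $\ell=\ell(R)$. By Proposition 4.2, we can cut the links of $B$ into at most $(4g+3)\ell$ elementary paths, which we call *sides*. An inner node of a side has degree 2 in $B$, so it lies on no other side.

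For each node $x$ of $G^d$, let $P_x$ be the shortest path from $x$ to the set of nodes of $B$. By (2.2), these paths form a spanning forest $\Phi$ of $G^d$. Each tree of $\Phi$ contains exactly one node of $B$, and $\Phi$ has no edge of $B$.

Every even subset of $B\cup\Phi$ lies in $B$. Since cuts are even, $G\backslash(B\cup\Phi)$ has the same components as $G\backslash B$. We may therefore choose a spanning tree $\Theta$ of $G[R]$ that uses no edge of $\Phi$. Call an edge of $G[R]$ *extra* if it belongs to neither $\Theta$ nor $\Phi$.

The spanning subgraph $B\cup\Phi$ of $G^d$ has at most $\ell$ components. So the cuts of $G^d$ that avoid $B\cup\Phi$ form a space of dimension at most $\ell-1$. By Proposition 2.1, with $G$ and $G^d$ exchanged, the cycle space of the graph $G\backslash(B\cup\Phi)$ has dimension at most $\ell-1+g$. Hence there are at most $\ell-1+g$ extra edges.

*Mark* all extra edges, and the first and last edge of every side. We need the following property.

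(5.1) If a walk in $G^d$ uses only edges of $\Phi$ and unmarked edges of $B$, then the edges that it uses an odd number of times are covered by 3 elementary paths.

Indeed, the edges of $\Phi$ and the unmarked edges of $B$ form a forest. Each of its components consists of a subpath of one side, possibly a single node, with trees of $\Phi$ attached. For a walk from $x$ to $y$ in this forest, the edges used an odd number of times form the $x$–$y$ path. That path is covered by $P_x$, $P_y$ and a subpath of one side. This proves (5.1).

Call a node of $R$ *marked* if it is an end of a marked edge. There is at least one such node, and there are $O(\ell)$ in all. Let $M$ consist of the marked nodes, together with the nodes of degree 3 in the smallest subtree of $\Theta$ that contains them. Then $|M|=O(\ell)$. By (2.1), $\Theta-M$ has at most $3|M|$ components. By the choice of $M$, each component is joined to the rest of $\Theta$ by at most two edges of $\Theta$.

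Our partition consists of these components and the single nodes of $M$. For a single node $v$, the set $\delta(\{v\})$ has at most three edges. It remains to consider a component $Z$ of $\Theta-M$.

A small neighbourhood of $\Theta$ in the surface is a disc. Going around this disc lists, in cyclic order, the ends in $R$ of all edges not in $\Theta$. Consecutive ends share a face of $G$, so the list is a closed walk $W$ in $G^d$. If one edge of $\Theta$ is deleted, the ends on either side of it are consecutive in $W$. Hence the ends that lie in $Z$ form at most two subwalks of $W$.

Since $Z$ has no marked node, these subwalks use no marked edge. An edge of $\delta(Z)$ that is not in $\Theta$ occurs exactly once in them altogether. By (5.1), all such edges are covered by 6 elementary paths. At most two edges of $\delta(Z)$ belong to $\Theta$, which brings the total to 8. □

## 6

We now combine the results of Sections 4 and 5.

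**Proof of Theorem 2.4.** Statement (2.3) follows from (4.1).

If $C$ has only one part, then $V\backslash Y_0$ is connected and is a tile by (4.4). This single tile satisfies (2.4)–(2.6). So assume that $C$ has more than one part.

Call a territory $R$ *large* if $\ell(R)\ge3$ or if $R$ contains the pocket $Y_0$, and *small* otherwise. By Proposition 5.1,

(6.1) the sum of $\ell(R)$ over the large territories is at most $6(b+g)+2$.

A small territory is connected, and its two links are covered by $2(4g+3)\le c$ elementary paths. We take each small territory as one tile. It contains each of its pockets entirely.

Partition each large territory as in Proposition 5.2, and call the resulting sets *pieces*. By (6.1), there are $O(b+1)$ pieces. Call a pocket *split* if it meets more than one piece.

Suppose that a split pocket $Y$ meets a piece $Z$. Since $Y$ is connected and is not contained in $Z$, some edge of $G[Y]$ belongs to $\delta(Z)$. So one of the 8 paths covering $\delta(Z)$ enters $Y$. By (4.5), each piece meets at most $8(g+2)$ split pockets. In particular, there are $O(b+1)$ split pockets.

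Take each split pocket other than $Y_0$ as a tile, which (4.4) permits. For each piece $Z$, let $Z'$ be obtained from $Z$ by removing $Y_0$ and all split pockets. At most $8g+17$ of the removed pockets meet $Z$. By (4.4), $\delta(Z')$ is covered by at most
$$8+(8g+17)(g+1)(4g+3)=c$$
elementary paths. So every component of $G[Z']$ is a tile. Each such component is a union of components left by deleting these paths, so by Proposition 2.3 there are at most $c^2+1$ of them. We take all of them as tiles.

We have now partitioned $V\backslash Y_0$ into tiles, and (2.4) holds by construction. A pocket in a large territory that is neither split nor equal to $Y_0$ lies in one set $Z'$. Being connected, it lies in one component of $G[Z']$. This proves (2.5).

It remains to prove (2.6). Let $J$ be the tile graph. The large territories contribute $O(b+1)$ tiles. By (6.1), only $O(b+1)$ small territories share a link with a large one. Every other small territory has a small territory across each of its two links, and so has degree at most 2 in $J$. Thus all but $O(b+1)$ nodes of $J$ have degree at most 2.

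While more than one node remains and some node has degree at most 2, contract that node into a neighbour. This raises no degree, so it ends with a minor $J'$ of $J$ that has $O(b+1)$ nodes. Undoing such a contraction cannot raise the treewidth above the larger of 2 and its previous value. Hence the treewidth of $J$ is at most the larger of 2 and the treewidth of $J'$.

Since tiles are connected, $J'$ is a minor of $G$. It therefore has no $K_h$ minor, for some $h$ depending only on $g$. Alon, Seymour and Thomas [1] proved that a graph with $x$ nodes and no $K_h$ minor has treewidth at most $h^{3/2}\sqrt x$. So $J$ has treewidth $O(\sqrt{b+1})$, with a constant that depends only on $g$. □

The junction number counts all junctions of a 2-edge-connected component of $Q$ together. Our proof does not cover solutions in which each block of $Q$ has few junctions but many blocks share one part. We do not know whether the problem is polynomial in that case.
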